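# The cost of GHK simulation of Gaussian orthant probabilities in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the variance of the Geweke–Hajivassiliou–Keane (GHK) simulator depends on the correlation matrix $\Sigma$ and on the box of integration. Ridgway (2014) bounded a normalized second moment of the weights below by $e^{c\sqrt d}$ for an AR(1) process of length $d$. We treat every well-conditioned $\Sigma$, every order of the variables and every exponential tilt. When no constraint is degenerate, the logarithm of the relative second moment equals $\operatorname{tr}(\Sigma-I)^4$ plus an explicit distance from the tilt to Botev's minimax tilt, up to dimension-free factors. For orthants with bounded thresholds, some order and tilt has subexponential cost if and only if $\sum_{i\ne j}\Sigma_{ij}^2=o(d)$. Exponential cost is not an artifact of the variance: with too few draws the estimate is exponentially too small, with probability exponentially close to one. For Markov models on bounded boxes, the same failure affects every sequential sampler with truncated Gaussian steps, even if its order, means and variances are chosen adaptively.

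## 1 Introduction

Likelihoods of probit models, ranking models and censored Gaussian fields are probabilities that a Gaussian vector lies in a box. So are the levels of many simultaneous tests. The dimension is often in the hundreds or thousands. The quantity to be computed is

$$Z=\mathbb P(Y\in[\mathbf a,\mathbf b]),\qquad Y\sim\mathcal N(0,\Sigma),\tag{1}$$

where $\Sigma$ is a positive definite $d\times d$ matrix and $-\infty\le a_i<b_i\le\infty$.

The standard Monte Carlo method is the GHK simulator (Geweke, 1991; Genz, 1992; Keane, 1994; Hajivassiliou et al., 1996), which draws the coordinates one at a time from truncated Gaussians. It has been refined by reordering the variables (Gibson et al., 1994), by quasi-Monte Carlo (Genz and Bretz, 2009), by fitting the one-dimensional proposals (Liesenfeld and Richard, 2010), and by minimax exponential tilting (Botev, 2017; Cao and Katzfuss, 2023). Botev proves that minimax tilting has bounded or vanishing relative error in tail limits with $d$ fixed. He notes that these guarantees do not extend to $d\to\infty$.

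Earlier results on growing dimension are of two kinds. The first kind concerns Markov models simulated in chronological order. Ridgway (2014, Proposition 3.1) obtained the bound $e^{c\sqrt d}$ for an AR(1) process in $[0,b]^d$. Whiteley and Lee (2014) show that, in mixing hidden Markov models, sequential importance sampling with a stationary Markov proposal has exponentially growing relative variance unless the proposal is the ideal one. An exponential rate for the variance in the chronological AR(1) example should therefore be regarded as known. The second kind concerns general importance samplers. The required sample size is governed by a divergence between target and proposal (Agapiou et al., 2017; Chatterjee and Diaconis, 2018), which must then be evaluated in each problem. In a different setting, Bezáková et al. (2012) proved exponential underestimation, for every order, by a sequential sampler of contingency tables.

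Here we evaluate these divergences for GHK and its tilted versions, with no Markov, stationarity or sign assumption. Let $W$ be the weight of one draw. Our main result, Theorem 4.1, says that for a well-conditioned correlation matrix and non-degenerate constraints,

$$\log\frac{\mathbb EW^2}{Z^2}\ \asymp\ \operatorname{tr}(\Sigma-I)^4+\sum_{i=1}^d|\mu_i-\mu_i^*|\min\{|\mu_i-\mu_i^*|,\ell_i\}.$$

Here $\mu$ is the tilt in use ($\mu=0$ for GHK), $\mu^*$ is the minimax tilt, and the $\ell_i$ are the rescaled side lengths of the box. The constants depend neither on $d$ nor on the order. We also give lower bounds in probability, allow some degenerate constraints, and treat fully adaptive samplers in Markov models. We know of no earlier two-sided estimate of this type, and of no earlier lower bound for (1) that is uniform over orders and tilts.

Several ingredients are borrowed. The upper bound combines log-Sobolev and Poincaré inequalities, as in the mean-field analysis of Lacker et al. (2022), and applies the Poincaré inequality to a gradient, as in Chatterjee (2009). The lower bound adapts to a box the Bhattacharyya-type variance bounds known for Gaussian measures (Houdré and Kagan, 1995), using the divergence identity of Malliavin calculus. The adaptive result uses Kakutani's device of multiplying Hellinger affinities.

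Section 2 describes the simulators. Section 3 treats Markov models and Section 4 general covariances. Section 5 gives two extensions and Section 6 concludes. The longer proofs are in the appendices.

**Notations.** We write $|x|$ for the Euclidean norm. For a matrix $N$, $\|N\|$ is the operator norm and $\|N\|_p$ is the $\ell^p$ norm of the singular values, so $\|N\|_2$ is the Frobenius norm. The standard Gaussian measure of a set $E\subset\mathbb R$ is $\Phi(E)$. Relative entropy is $\mathrm{KL}$ and the quadratic Wasserstein distance is $\mathcal W_2$. Positive constants $c,C$ may change from line to line. They depend only on the parameters indicated, and never on $d$, the order or the tilt. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2 The GHK simulator and its tilted versions

Fix an order of the variables and relabel it as $1,\dots,d$. Let $\Sigma=\Gamma\Gamma^t$ be the Cholesky factorization, with $\Gamma=(\gamma_{ij})$, and put

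$$D=\operatorname{diag}(\gamma_{ii}),\qquad X=D^{-1}Y,\qquad A=I-\Gamma^{-1}D,\qquad Q=(I-A)^t(I-A).$$

The matrix $A$ is strictly lower triangular and $\eta=(I-A)X$ is standard Gaussian. The event in (1) is $X\in J=\prod_iJ_i$, where $J_i=[a_i,b_i]/\gamma_{ii}$ has length $\ell_i\in(0,\infty]$. Given this event, $X$ has density $\pi(x)\propto e^{-x^tQx/2}\mathbf 1_J(x)$.

For a tilt $\mu\in\mathbb R^d$, set $\theta(x)=Ax+\mu$ and

$$\psi(x)=\tfrac12|\mu|^2-\mu\cdot(I-A)x+\sum_i\log\Phi\big(J_i-\theta_i(x)\big).$$

> **Algorithm 1 (tilted GHK).** For $n=1,\dots,M$:
>
> 1. For $i=1,\dots,d$, draw $x_i$ from $\mathcal N(\theta_i(x),1)$ truncated to $J_i$.
> 2. Set $W_n=e^{\psi(x)}$.
>
> Return $\hat Z=M^{-1}\sum_nW_n$.

If $q$ is the density of one draw, then $e^{\psi}=Z\pi/q$ on $J$, so $\hat Z$ is unbiased. GHK is the case $\mu=0$.

Let $h_i(s)$ be the mean of $\mathcal N(s,1)$ truncated to $J_i$. The variance of this law is $h_i'(s)\in(0,1]$. We apply $h$ coordinatewise and put $K(x)=\operatorname{diag}\big(1-h_i'(\theta_i(x))\big)$. Differentiation gives

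$$\nabla\psi=A^t\big(h(\theta)-Ax\big)-\mu,\qquad\nabla^2\psi=-A^tKA,\qquad\frac{\partial\psi}{\partial\mu}=h(\theta)-x.\tag{2}$$

Thus $\psi$ is concave in $x$ and convex in $\mu$. Its saddle point $(x^*,\mu^*)$ is given by

$$x^*=h\big((I-Q)x^*\big),\qquad\mu^*=A^t(I-A)x^*.\tag{3}$$

The vector $\mu^*$ is the minimax tilt of Botev (2017). Existence and uniqueness are recalled in Appendix C.1.

For any importance sampler with weight $W=Z\pi/q$, we measure performance by

$$\mathcal V=\log\frac{\mathbb EW^2}{Z^2},\qquad\mathcal B=-\log\mathbb E\sqrt{W/Z}=-\log\int\sqrt{\pi q}.$$

Jensen's inequality gives

$$0\le2\mathcal B\le\mathrm{KL}(\pi\|q)\le\mathcal V.\tag{4}$$

The relative variance of $\hat Z$ is $(e^{\mathcal V}-1)/M$, so a number of draws of order $e^{\mathcal V}$ is sufficient. The next lemma, with $s=\mathcal B$, shows that $e^{\mathcal B}$ draws are necessary when $\mathcal B$ is large.

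**Lemma 2.1.** *Let $W_1,\dots,W_M\ge0$ be random variables, not necessarily independent, with $\mathbb E\sqrt{W_n/Z}\le e^{-s}$. If $M\le e^s$, then $\mathbb P(\hat Z\ge e^{-s/2}Z)\le e^{-s/4}$.*

*Proof.* The square root is subadditive, so $\mathbb E(\hat Z/Z)^{1/2}\le\sqrt M\,e^{-s}\le e^{-s/2}$. Apply Markov's inequality. $\square$

## 3 The Markovian case

When the precision matrix $P=\Sigma^{-1}$ is sparse and the box is bounded, we can treat a class of algorithms much larger than Algorithm 1.

A *sequential sampler of degree $p$* takes $d$ steps. At each step it selects an unvisited index $i$ and a polynomial $g$ of degree at most $p$. It then draws $y_i$ from the density proportional to $e^{g}$ on $[a_i,b_i]$. Both $i$ and $g$ may be arbitrary measurable functions of the values already drawn. Degree 2 includes all truncated Gaussian steps, with any state-dependent means and variances.

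**Theorem 3.1.** *Let $\beta\ge1$ and $\delta>0$. Suppose that each $[a_i,b_i]$ lies in $[-\beta,\beta]$ and has length at least $1/\beta$, and that*

$$\max_i\sum_j|P_{ij}|\le\beta,\qquad\sum_{i\ne j}P_{ij}^2\ge\delta d.$$

*There is $c=c(\beta,\delta,p)>0$ such that every sequential sampler of degree $p$ has $\mathcal V\ge2\mathcal B\ge cd$.*

*Proof.* See Appendix A. $\square$

No lower bound on the spectrum of $P$ is needed. The theorem applies to autoregressions of any fixed order and to Markov fields on graphs of bounded degree, provided the displayed bounds hold.

### 3.1 Toy example

Take $Y_t=\varrho Y_{t-1}+\varepsilon_t$, with standard Gaussian noise and $Y_0=0$, and the box $[0,b]^d$. The absolute row sums of $P$ are at most $(1+|\varrho|)^2$, and $\sum_{i\neq j}P_{ij}^2=2(d-1)\varrho^2$. For $d\ge2$, Theorem 3.1 applies to every $\varrho\ne0$, including the random walk and explosive cases.

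**Remark 3.1.** Ridgway (2014) considers this model for $|\varrho|<1$, with GHK in chronological order. He divides $\mathbb EW^2$ by the square of the typical weight, which is $\exp\{2\mathbb E\log W+O(1)\}$, and bounds the $1/\sqrt d$-th power of the ratio from below. Since $\mathbb E\log W\le\log Z$, his ratio is at least a constant times $e^{\mathcal V}$. Theorem 3.1 therefore replaces $\sqrt d$ by $d$. What it adds to Whiteley and Lee (2014) is failure in probability, uniformly over adaptive orders and history-dependent proposals, without a mixing assumption.

## 4 Non Markovian case

Rescaling the coordinates of $Y$ does not change Algorithm 1. From now on $\Sigma$ is a correlation matrix with

$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I.\tag{5}$$

### 4.1 The order of the variance

A lower bound requires some condition on the box, since GHK is exact for the box $\mathbb R^d$. Let $\bar y=\mathbb E[Y\mid Y\in[\mathbf a,\mathbf b]]$ and $0<\epsilon\le1$. We call the $i$-th constraint *$\epsilon$-regular* if

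$$\epsilon\le\min\{\bar y_i-a_i,\ b_i-\bar y_i\}\le1/\epsilon.$$

Such a constraint neither pins $Y_i$ to an endpoint nor lies too far away to matter. Let $n_\epsilon$ be the number of constraints that are not $\epsilon$-regular. Put $\Delta=\mu-\mu^*$ and

$$\tau=\operatorname{tr}(\Sigma-I)^4=\|\Sigma-I\|_4^4,\qquad\mathcal S=\sum_i|\Delta_i|\min\{|\Delta_i|,\ell_i\}.$$

Neither $n_\epsilon$ nor $\tau$ depends on the order. For an orthant, $\mathcal S=|\mu-\mu^*|^2$.

**Theorem 4.1.** *Assume (5). For every box, every order and every tilt $\mu$, Algorithm 1 satisfies:*

*(a) $\mathcal V\le C_\kappa(\tau+\mathcal S)$.*

*(b) $\mathcal B\ge c_{\kappa,\epsilon}(\tau-C_\kappa n_\epsilon)$.*

*(c) If $n_\epsilon=0$, then*

$$c_{\kappa,\epsilon}(\tau+\mathcal S)\le\mathcal V\le C_\kappa(\tau+\mathcal S)\qquad\text{and}\qquad\mathcal B\ge c_{\kappa,\epsilon}\Big(\tau+\sum_i\min\{\Delta_i^2,1\}\Big).$$

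*Proof.* See Appendix C. The tools are collected in Appendix B. $\square$

The term $\mathcal S$ comes from the linear part of $\psi$, which a tilt can cancel. The term $\tau$ comes from the Hessian $-A^tKA$, which no tilt can usefully remove.

### 4.2 Regular constraints

For $\beta\ge1$, call a box *$\beta$-standard* if each side has length at least $1/\beta$ and has an endpoint in $[-\beta,\beta]$. Orthants with bounded thresholds are standard.

**Proposition 4.2.** *Assume (5) and let the box be $\beta$-standard. Then $Z\ge e^{-C_{\kappa,\beta}d}$. For each $\zeta>0$ there is $\epsilon=\epsilon(\kappa,\beta,\zeta)$ such that $n_\epsilon\le\zeta d$. Moreover, $n_\epsilon=0$ for some $\epsilon=\epsilon(\kappa,\beta)$ in each of the following cases:*

*(i) $\mathbf a=-\mathbf b$;*

*(ii) $\sum_{j\ne i}|P_{ij}|\le(1-1/\beta)P_{ii}$ for all $i$;*

*(iii) the box lies in $[-\beta,\beta]^d$ and $\sum_j|P_{ij}|\le\beta$ for all $i$.*

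*Proof.* See Appendix D. $\square$

**Example 4.1.** For a symmetric standard box, (3) gives $\mu^*=0$. Hence GHK satisfies

$$\mathcal B\asymp\mathcal V\asymp\operatorname{tr}(\Sigma-I)^4$$

for every $\Sigma$ satisfying (5), in every order. For instance, let $\Sigma=I+d^{-s}N$ with $s>1/2$ and $d$ large. Take for $N$ a symmetric conference matrix: it has zero diagonal, entries $\pm1$ elsewhere, and $N^2=(d-1)I$. Then $\tau\asymp d^{3-4s}$. GHK needs $\exp(\Theta(d^{3-4s}))$ draws if $s<3/4$, and a bounded number if $s\ge3/4$.

The theorem also gives the dependence on $\varrho$ in the stationary form of the toy example.

**Corollary 4.3.** *Fix $\varrho_0<1$ and $b\in(0,\infty]$. Let $\Sigma_{ij}=\varrho^{|i-j|}$ with $|\varrho|\le\varrho_0$, and take the box $[0,b]^d$. For $d\geq d_0(\varrho_0,b)$, GHK in chronological order has $\mathcal V\asymp d\varrho^2$, and minimax tilting in any order has $\mathcal V\asymp\mathcal B\asymp d\varrho^4$. The constants depend only on $\varrho_0$ and $b$.*

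*Proof.* See Appendix D. $\square$

### 4.3 Variable ordering

Suppose that all constraints are regular. Theorem 4.1 shows that minimax tilting in the worst order has a value of $\mathcal V$ within a constant factor of the best value over all orders and tilts. For standard boxes, the exponential regime can be identified without assuming regularity.

**Corollary 4.4.** *Assume (5) and let the box be $\beta$-standard.*

*(a) If $\sum_{i\ne j}\Sigma_{ij}^2\ge\delta d$, then $\mathcal B\ge c_{\kappa,\beta,\delta}\,d$ for every order and every tilt. For both GHK and minimax tilting, $\mathcal B\asymp\mathcal V\asymp d$.*

*(b) Minimax tilting has $\mathcal V\le C_\kappa\sum_{i\ne j}\Sigma_{ij}^2$ in every order.*

*Thus, along a sequence of problems with fixed $\kappa$ and $\beta$, some choice of orders and tilts gives $\hat Z/Z\to1$ in probability with $e^{o(d)}$ draws if and only if $\sum_{i\ne j}\Sigma_{ij}^2=o(d)$.*

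*Proof.* We have $\|\Sigma-I\|_2^4/d\le\tau\le\kappa^2\|\Sigma-I\|_2^2\le\kappa^4d$. Part (b) follows from Theorem 4.1(a).

In (a), $\tau\ge\delta^2d$. By Proposition 4.2 we can choose $\epsilon$ so that $C_\kappa n_\epsilon\le\delta^2d/2$, and Theorem 4.1(b) gives the lower bound. For GHK, $W\le1$, so $\mathcal V\le\log(1/Z)\le Cd$. For minimax tilting, use (b). The last assertion follows from Lemma 2.1 and Chebyshev's inequality. $\square$

For large $d$, part (a) covers every stationary sequence whose spectral density is non-constant and bounded away from $0$ and $\infty$. The criterion has the same form as the mean-field condition of Basak and Mukherjee (2017).

**Remark 4.1.** Both halves of (5) are needed in Corollary 4.4(a). Consider GHK on $[0,\infty)^d$. If all correlations equal $1/2$, then $\Sigma\succeq I/2$, but $Z=1/(d+1)$ and so $\mathcal V\le\log(d+1)$. If $Y$ consists of independent pairs with correlation $\varrho$, then $\Sigma\preceq2I$. In this case $W\le2^{-d/2}$ and $Z=(\frac14+\frac{\arcsin\varrho}{2\pi})^{d/2}$, so $\mathcal V\to0$ as $\varrho\to1$.

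## 5 Extensions

### 5.1 Quasi-Monte Carlo and tuning between draws

Lemma 2.1 does not require independence. The lower bounds on $\mathcal B$ therefore apply to antithetic sampling and to randomized quasi-Monte Carlo rules with equal weights and marginally uniform points.

The bounds of Theorem 3.1, Theorem 4.1(b) and Corollary 4.4(a) are uniform over the samplers considered. By conditioning, Lemma 2.1 still applies when the sampler for the $n$-th draw is chosen from a pilot run or from the earlier draws.

### 5.2 A cutoff for the number of draws

**Proposition 5.1.** *Assume (5), $n_\epsilon=0$ and $\max_i|\Delta_i|\le\beta$. Put $H=\mathrm{KL}(\pi\|q)$. Then $H\asymp\tau+|\Delta|^2$, and for independent draws and $t>0$,*

$$\mathbb E|\hat Z/Z-1|\le e^{-t/4}+C\sqrt H/t\quad\text{if }M=e^{H+t},$$

$$\mathbb P(\hat Z\ge Z/2)\le e^{-t/2}+CH/t^2\quad\text{if }M=e^{H-t}.$$

*The constants depend only on $\kappa,\epsilon,\beta$.*

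*Proof.* The first claim follows from (4) and Theorem 4.1(c). Let $p_t=\pi(|\psi-\mathbb E_\pi\psi|\ge t/2)$. Theorem 1.1 of Chatterjee and Diaconis (2018) bounds the two left-hand sides by $e^{-t/4}+2\sqrt{p_t}$ and $e^{-t/2}+2p_t$ respectively. The Poincaré inequality and (13) below give $\operatorname{Var}_\pi\psi\le CH$, so $p_t\le CH/t^2$. $\square$

## 6 Conclusion

For well-conditioned correlations and regular constraints, the logarithm of the relative second moment of tilted GHK is of order $\tau+\mathcal S$. Minimax tilting removes $\mathcal S$, and no order or tilt removes $\tau$. In Markov models on bounded boxes, even fully adaptive truncated Gaussian steps cannot avoid an exponential cost. This supports the use of methods of another kind, such as the resampling algorithms of Ridgway (2014), to which our lower bounds do not apply.

Our constants are not optimized, and those in the lower bounds come partly from compactness. Reordering may still change the constant in the exponent, which can matter greatly in practice. We do not determine the order of $\mathcal V$ for ill-conditioned matrices, or when many constraints are degenerate.

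## A Proof of Theorem 3.1

Consider step $n$. Let $S$ be the set of visited indices, $i$ the selected index, and $U$ the set of remaining indices. Let $q_n$ be the proposal density for $y_i$. Let $\pi_n$ be the density of $Y_i$ given $Y_S=y_S$ and $Y\in[\mathbf a,\mathbf b]$. Put $\alpha_n=\int\sqrt{\pi_nq_n}\in(0,1]$, which is a function of the earlier draws. Call the step *coupled* if $|P_{ij}|\ge\delta/(4\beta)$ for some $j\in U$.

*Many steps are coupled.* Along any path, the quantities $\sum_{j\in U}P_{ij}^2$ add up to $\frac12\sum_{i\ne j}P_{ij}^2\ge\delta d/2$. An uncoupled step contributes at most $\delta/4$, and any step contributes at most $\beta^2$. Every path therefore has at least $\delta d/(4\beta^2)$ coupled steps.

*The target at a coupled step.* Integrating out $y_U$ gives

$$\pi_n(y)\propto\exp\big(-\tfrac12P_{ii}y^2-yP_{iS}y_S\big)\,\mathbb Ee^{y\xi},\qquad\xi=-P_{iU}Y'.$$

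Here $Y'$ has density proportional to $\exp(-\frac12z^tP_{UU}z-z^tP_{US}y_S)$ on $\prod_{j\in U}[a_j,b_j]$. Both $|\xi|$ and $|P_{iS}y_S|$ are at most $\beta^2$.

Given the other coordinates of $Y'$, the log-density of $Y_j'$ is $\beta^2$-Lipschitz on an interval of length between $1/\beta$ and $2\beta$. This conditional density is thus at most $\beta e^{2\beta^3}$, so its variance is at least $c(\beta)$. Hence $\operatorname{Var}\xi\ge c(\beta)P_{ij}^2$ for each $j\in U$. At a coupled step, $\operatorname{Var}\xi\ge c(\beta,\delta)$.

*A coupled step has $\alpha_n\le1-c(\beta,\delta,p)$.* Suppose not. Then there is a sequence of problems and coupled steps whose affinities tend to 1. Pass to a subsequence along which $a_i$, $b_i$, $P_{ii}$, $P_{iS}y_S$ and the law of $\xi$ converge. The limit $\xi_\infty$ is bounded and has positive variance.

Fix a nontrivial compact interval in the interior of the limiting interval. On it, the target densities converge uniformly to a positive function $f$, and $\log f(y)$ is a quadratic polynomial plus $\log\mathbb Ee^{y\xi_\infty}$. Since $\int(\sqrt{\pi_n}-\sqrt{q_n})^2=2(1-\alpha_n)$, along a further subsequence the log-densities of the proposals converge to $\log f$ almost everywhere on this interval.

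These log-densities are polynomials of degree at most $p$. Convergence at $p+1$ points forces their coefficients to converge, so $\log f$ is a polynomial on the interval. By analyticity, $\log\mathbb Ee^{y\xi_\infty}$ is a polynomial on $\mathbb R$. Its absolute value is at most $\beta^2|y|$, so it is linear. This contradicts $\operatorname{Var}\xi_\infty>0$.

*Conclusion.* The point $y$ determines the order in which its coordinates were drawn, and $W/Z=\prod_n\pi_n/q_n$ along that order. Under the sampler, the partial products of $\alpha_n^{-1}\sqrt{\pi_n/q_n}$ form a martingale of mean one. On every path, $\prod_n\alpha_n\le(1-c)^{\delta d/(4\beta^2)}$. The same bound therefore holds for $\mathbb E\sqrt{W/Z}$. Together with (4), this proves the theorem. $\square$

## B Tools

### B.1 Known inequalities

Let $\nu\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq\lambda I$ and $\lambda>0$. We use the Poincaré, concentration, transport and log-Sobolev inequalities (Bobkov and Ledoux, 2000; Bakry et al., 2014):

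$$\operatorname{Var}_\nu f\le\lambda^{-1}\mathbb E_\nu|\nabla f|^2,\qquad\log\mathbb E_\nu e^{f-\mathbb E_\nu f}\le\frac{\operatorname{Lip}(f)^2}{2\lambda},\tag{6}$$

$$\frac\lambda2\mathcal W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)\le\frac1{2\lambda}\mathbb E_{\nu'}\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2.\tag{7}$$

We also use Prékopa's theorem that marginals of log-concave densities are log-concave, and two facts about matrices.

- **Macaev's theorem** (Gohberg and Krein, 1970). The strictly lower triangular part of a matrix $N$ has 4-norm at most $C\|N\|_4$, with $C$ universal.
- **The Schur multiplier bound** (Ando et al., 1987). For vectors $f_i,g_j$ in a Hilbert space,
$$\big\|(N_{ij}\langle f_i,g_j\rangle)_{ij}\big\|_4\le\max_i\|f_i\|\,\max_j\|g_j\|\,\|N\|_4.\tag{8}$$

### B.2 One-dimensional facts

**Lemma B.1.** *Let $J_0$ be an interval of positive length.*

*(i) For $\lambda\ge1$, let $g(s)$ be the mean of the density proportional to $e^{sx-\lambda x^2/2}$ on $J_0$. Then $0<g'\le1$ and $|g''|\le2$, and all higher derivatives of $g$ are bounded.*

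*(ii) Suppose that the mean of $\mathcal N(s,1)$ truncated to $J_0$ is within $R$ of an endpoint. Then its variance is at most $1-c(R)$, where $c(R)>0$ does not depend on $s$ or $J_0$.*

*(iii) If $\xi$ has a positive log-concave density on $J_0$ and mean $\bar x$, then $\mathbb P\big(\xi\in(J_0+\bar x)/2\big)\ge1/2$.*

*Proof.* (i) The derivatives of $g$ are the cumulants of order at least two of a variable $\xi$ with this density. They are bounded by (6). In particular $g'=\operatorname{Var}\xi\le1$. Also $\operatorname{Var}[(\xi-g)^2]\le4$, so $|g''|=|\operatorname{Cov}(\xi,(\xi-g)^2)|\le2$.

(ii) Translate so that $s=0$, and write $J_0=[a,b]$. Let $f,\bar x,v$ be the density, mean and variance. Integration by parts gives

$$1-v=(\bar x-a)f(a)+(b-\bar x)f(b),$$

where infinite endpoints contribute zero. Hence $v<1$ unless $J_0=\mathbb R$.

Suppose $v\to1$ along a sequence of intervals. We may assume that the endpoints converge in $[-\infty,\infty]$. If the two limits were equal, $v$ would tend to 0. This is clear for a finite limit. If $a\to+\infty$, it holds because $\xi-a$ is stochastically smaller than an exponential variable of rate $a$, and the case $b\to-\infty$ is symmetric. So the limits differ, and by dominated convergence the limiting interval has $v=1$. It is therefore $\mathbb R$. Then $\bar x\to0$, and the distance from $\bar x$ to the endpoints tends to infinity. This proves (ii).

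(iii) Let $f$ be the density. The probability equals

$$\frac12\int_{J_0}f\Big(\frac{x+\bar x}2\Big)dx\ \ge\ \frac12\sqrt{f(\bar x)}\ \mathbb E\big[f(\xi)^{-1/2}\big]\ \ge\ \frac12.$$

The first inequality is log-concavity. The second is Jensen's inequality for the convex function $f^{-1/2}$. $\square$

### B.3 The Cholesky factor

**Lemma B.2.** *Under (5), $\kappa^{-1}\le\gamma_{ii}^2\le1$, $\kappa^{-2}I\preceq Q\preceq\kappa I$ and $\|A\|\le1+\sqrt\kappa$. Moreover, with constants depending only on $\kappa$,*

$$\|A\|_4^4\asymp\tau,\qquad\|Q-I\|_4^4\le C\tau.$$

*Proof.* The conditional variance $\gamma_{ii}^2$ lies between $1/P_{ii}$ and 1, and $Q=DPD$. This gives the first three claims.

The strictly lower triangular part of $\Gamma^{-1}(I-\Sigma)=\Gamma^{-1}-\Gamma^t$ is $-AD^{-1}$. Macaev's theorem gives $\|A\|_4\le C\|\Sigma-I\|_4$. Next, $I-Q=A+A^t-A^tA$ gives $\|I-Q\|_4\le C\|A\|_4$. Finally, $\Sigma-I$ is the off-diagonal part of $\Sigma-D^2=DQ^{-1}(I-Q)D$. Taking the diagonal does not increase $\|\cdot\|_4$, so $\|\Sigma-I\|_4\le C\|I-Q\|_4$. $\square$

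### B.4 A variance lower bound on a box

In this subsection, "smooth" means that derivatives of all orders exist and grow at most polynomially. By (2) and Lemma B.1(i), $\psi$ is smooth.

**Lemma B.3.** *Let $\nu\propto e^{-V}\mathbf 1_J$, where $V$ is smooth and strongly convex with $\nabla^2V\preceq\kappa I$. Let $\chi_j:J_j\to[0,1]$ be smooth functions that vanish near the finite endpoints and satisfy $|\chi_j'|,|\chi_j''|\le R$. Put $\chi(x)=\operatorname{diag}(\chi_j(x_j))$. Then every smooth $f$ satisfies*

$$\big|\mathbb E_\nu[\chi\nabla f]\big|^2+\big\|\mathbb E_\nu[\chi\,\nabla^2f\,\chi]\big\|_2^2\le C_{\kappa,R}\operatorname{Var}_\nu f.$$

*Proof.* Call a smooth vector field $u$ *admissible* if each $u_j$ vanishes when $x_j$ is near a finite endpoint of $J_j$. Put $\nabla^*u=\sum_j(u_j\partial_jV-\partial_ju_j)$. Integration by parts produces no boundary terms, so

$$\mathbb E_\nu[f\,\nabla^*u]=\mathbb E_\nu[\nabla f\cdot u].$$

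In particular $\nabla^*u$ is centered. The field $\partial_ku$ is also admissible, and

$$\partial_k\nabla^*u=\nabla^*(\partial_ku)+(\nabla^2V\,u)_k.\tag{9}$$

Integrating by parts twice gives

$$\mathbb E_\nu(\nabla^*u)^2=\mathbb E_\nu\Big[u^t\nabla^2V\,u+\sum_{j,k}\partial_ju_k\,\partial_ku_j\Big]\le\mathbb E_\nu\Big[\kappa|u|^2+\sum_k|\partial_ku|^2\Big].\tag{10}$$

For the first term of the lemma, take $v=\mathbb E_\nu[\chi\nabla f]$ and $u=\chi v$. Then $\operatorname{Cov}_\nu(f,\nabla^*u)=|v|^2$, and (10) gives $\mathbb E_\nu(\nabla^*u)^2\le C|v|^2$. By Cauchy–Schwarz, $|v|^2\le C\operatorname{Var}_\nu f$.

For the second term, put $N=\mathbb E_\nu[\chi\nabla^2f\chi]$. Let $U_j$ be the $j$-th row of $\chi N\chi$, and let $u_j=\nabla^*U_j$. Each $U_j$ is admissible. So is $u$, because the whole field $U_j$ vanishes when $x_j$ is near an endpoint. Hence

$$\operatorname{Cov}_\nu(f,\nabla^*u)=\sum_j\mathbb E_\nu[\partial_jf\,\nabla^*U_j]=\sum_{j,k}N_{jk}\,\mathbb E_\nu[\chi_j\chi_k\,\partial_j\partial_kf]=\|N\|_2^2.$$

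Apply (10) to $u$, and expand $\partial_ku_j$ by (9). Then apply (10) to the fields $U_j$ and $\partial_kU_j$. This gives

$$\mathbb E_\nu(\nabla^*u)^2\le C\,\mathbb E_\nu\sum_j\Big(|U_j|^2+\sum_k|\partial_kU_j|^2+\sum_{k,l}|\partial_k\partial_lU_j|^2\Big)\le C\|N\|_2^2.$$

The last step holds because each entry $N_{jk}\chi_j\chi_k$ depends on at most two coordinates. Cauchy–Schwarz completes the proof. $\square$

## C Proof of Theorem 4.1

Put $m=\mathbb E_\pi X$ and $\bar\mu=A^t(I-A)m$. By Lemma B.2, inequalities (6) and (7) hold for $\pi$ with $\lambda=\kappa^{-2}$. Constants depend only on $\kappa$ in C.1 and C.2. From C.3 on they may also depend on $\epsilon$, unless written $C_\kappa$.

### C.1 The saddle point and the gradient of the log-weight

Each $h_i$ is an increasing bijection from $\mathbb R$ onto the interior of $J_i$, and $h_i^{-1}-\mathrm{id}$ is nondecreasing. On the interior of $J$, the map

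$$\mathcal M(x)=h^{-1}(x)-x+Qx$$

is therefore the gradient of a $\kappa^{-2}$-strongly convex function. The function $h_i^{-1}$ tends to $-\infty$ at a finite left endpoint and to $+\infty$ at a finite right endpoint. So the minimum is attained in the interior, and $\mathcal M$ has a unique zero. This zero is the point $x^*$ of (3), and $|x-x^*|\le\kappa^2|\mathcal M(x)|$ for all interior $x$.

We first prove that

$$|m-x^*|^2+|\bar\mu-\mu^*|^2\le C\tau.\tag{11}$$

Let $O$ be the off-diagonal part of $Q$, and let $e_i=Q_{ii}-1=(A^tA)_{ii}\ge0$. By Lemma B.2, $\|O\|_4^4\le C\tau$ and $\sum_ie_i^2\le\|A\|_4^4\le C\tau$.

Under $\pi$, the law of $X_i$ given the other coordinates has density proportional to $e^{s_ix-Q_{ii}x^2/2}$ on $J_i$, where $s=-OX$. Denote its mean by $g_i(s_i)$, so that $m_i=\mathbb E_\pi g_i(s_i)$. Put $\bar s=-Om$ and $\tilde m_i=g_i(\bar s_i)$. Taylor's formula, Lemma B.1(i) and (6) give

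$$|m_i-\tilde m_i|\le\operatorname{Var}_\pi s_i\le\kappa^2(O^2)_{ii}.$$

Hence $|m-\tilde m|^2\le\kappa^4\|O\|_4^4\le C\tau$.

The density proportional to $e^{\bar s_ix-Q_{ii}x^2/2}$ on $J_i$ has mean $\tilde m_i$ and variance at most 1. Its ratio to the density of $\mathcal N(\bar s_i-e_i\tilde m_i,1)$ truncated to $J_i$ is proportional to $e^{-e_i(x-\tilde m_i)^2/2}$. By (7),

$$|\tilde m_i-h_i(\bar s_i-e_i\tilde m_i)|\le e_i.$$

Let $m'=h((I-Q)m)$, so that $m_i'=h_i(\bar s_i-e_im_i)$. Since $h_i$ is 1-Lipschitz, $|m_i-m_i'|\le(1+e_i)|m_i-\tilde m_i|+e_i$. Thus $|m-m'|^2\le C\tau$. Finally $\mathcal M(m')=(I-Q)(m-m')$, so $|m'-x^*|^2\le C\tau$. As $\bar\mu-\mu^*=A^t(I-A)(m-x^*)$, this proves (11).

Next, let $r=\mathbb E_\pi h(\theta(X))-m$. We claim that

$$|r|^2\le C\mathcal B.\tag{12}$$

For $u\in\mathbb R^d$, put $f(x)=u\cdot(h(\theta(x))-x)$. Applying (6) to the successive one-dimensional proposals gives $\mathbb E_qe^f\le e^{|u|^2/2}$. Since $f$ is $(1+\|A\|)|u|$-Lipschitz, (6) also gives $\mathbb E_\pi e^{-f}\le e^{-u\cdot r+C|u|^2}$. By Cauchy–Schwarz,

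$$e^{-2\mathcal B}\le\mathbb E_\pi e^{-f}\ \mathbb E_qe^f\le e^{-u\cdot r+C|u|^2}.$$

Optimizing over $u$ proves (12).

By (2), $\mathbb E_\pi\nabla\psi+\Delta=A^tr+\bar\mu-\mu^*$ and $\|\nabla^2\psi\|_2^2\le\|A\|_4^4$. Apply the Poincaré inequality to each coordinate of $\nabla\psi$, and use (11) and (12). We obtain

$$\mathbb E_\pi|\nabla\psi+\Delta|^2\le C(\tau+\mathcal B).\tag{13}$$

### C.2 Proof of (a)

Let $\Lambda(t)=\log\mathbb E_\pi e^{t(\psi-\mathbb E_\pi\psi)}$. Since $e^\psi=Z\pi/q$,

$$\Lambda(-1)=\mathrm{KL}(\pi\|q),\qquad\mathcal V=\log(\mathbb E_\pi e^\psi/Z)=\Lambda(1)+\Lambda(-1).\tag{14}$$

*The term $\Lambda(-1)$.* Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $\eta=(I-A)X$. Consider the density of $X_i$ given $\mathcal F_{i-1}$. Under $q$, its logarithmic derivative is $-\eta_i+\mu_i$. Under $\pi$, differentiation under the integral over $\prod_{k>i}J_k$ shows that its logarithmic derivative is

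$$-\mathbb E_\pi[(QX)_i\mid\mathcal F_i]=-\eta_i+\mathbb E_\pi[(A^t\eta)_i\mid\mathcal F_i].$$

The chain rule for relative entropy and the one-dimensional case of (7) give

$$\mathrm{KL}(\pi\|q)\le\frac12\sum_i\mathbb E_\pi\big(\mathbb E_\pi[(A^t\eta)_i\mid\mathcal F_i]-\mu_i\big)^2.$$

We have $(A^t\eta)_i=\sum_{k>i}A_{ki}\big(X_k-(AX)_k\big)$. For $k>i$, the tower property gives $\mathbb E_\pi[X_k\mid\mathcal F_i]=\mathbb E_\pi[g_k(s_k)\mid\mathcal F_i]$. Inside the conditional expectation we may therefore replace $(A^t\eta)_i$ by $F_i(X)$, where

$$F(x)=A^t\big(g(-Ox)-Ax\big).$$

The mean of $F$ under $\pi$ is $\bar\mu$. Its Jacobian is $-A^t(\operatorname{diag}(g_k')\,O+A)$. By Hölder's inequality for matrices, the Frobenius norm of the Jacobian is at most $\|A\|_4(\|O\|_4+\|A\|_4)\le C\sqrt\tau$. Conditional Jensen, (6) and (11) now give

$$\mathrm{KL}(\pi\|q)\le\tfrac12\mathbb E_\pi|F-\mu|^2\le C(|\Delta|^2+\tau).\tag{15}$$

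*The term $\Lambda(1)$.* Let $\pi_1\propto e^\psi\pi$. Since $\psi$ is concave, (7) holds for $\pi_1$ with $\lambda=\kappa^{-2}$. Using (13), (4) and (15),

$$\Lambda(1)=\mathrm{KL}(\pi\|\pi_1)\le C\,\mathbb E_\pi|\nabla\psi|^2\le C(|\Delta|^2+\tau).$$

Thus $\mathcal V\le C(\tau+|\Delta|^2)$ for every tilt.

*Large coordinates of $\Delta$.* Obtain $\mu'$ from $\mu$ by replacing $\mu_i$ with $\mu_i^*$ whenever $|\Delta_i|>\ell_i$. By (2), $|\partial\psi/\partial\mu_i|\le\ell_i$ on $J$. Since $\pi$ does not depend on the tilt, (14) gives

$$\mathcal V(\mu)\le\mathcal V(\mu')+\sum_{i:\,|\Delta_i|>\ell_i}\ell_i|\Delta_i|\le C(\tau+\mathcal S).$$

This proves (a).

### C.3 Proof of (b)

*Step 1: a log-concave law between $\pi$ and $q$.* The proposal $q$ need not be log-concave, so we work with a law close to $\pi$. For $t\in[0,1]$ put

$$L(t)=\log\int\pi^{1-t}q^t,\qquad\nu_t=\pi^{1-t}q^te^{-L(t)}\propto e^{-t\psi}\pi.$$

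The function $L$ is convex, with $L(0)=L(1)=0$ and $L(1/2)=-\mathcal B$. On $(0,1)$ it is smooth, with $L''(t)=\operatorname{Var}_{\nu_t}\psi$. For $0<t\le1/2$, convexity gives

$$-2\mathcal B\le L(t)\le0,\qquad-\frac{2\mathcal B}t\le\frac{L(t)}t\le L'(t)\le\frac{-L(t)}{1-t}\le4\mathcal B.$$

In particular, $\mathrm{KL}(\nu_t\|\pi)=tL'(t)-L(t)\le4\mathcal B$.

Let $t_0=\frac12\kappa^{-2}(1+\sqrt\kappa)^{-2}$. Since $L'(t_0)-L'(t_0/2)\le C\mathcal B$, some $t\in[t_0/2,t_0]$ has $L''(t)\le C\mathcal B$. Fix this $t$ and write $\nu=\nu_t$. The potential of $\nu$ has Hessian $Q-tA^tKA$, which lies between $\frac12\kappa^{-2}I$ and $\kappa I$. By the choice of $t$, and by (7) for $\pi$,

$$\operatorname{Var}_\nu\psi\le C\mathcal B,\qquad\mathcal W_2^2(\nu,\pi)\le C\mathcal B.\tag{16}$$

*Step 2: few regular indices are lost.* The map $x\mapsto h(\theta(x))$ is $\|A\|$-Lipschitz. By (12) and (16),

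$$|\mathbb E_\nu X-m|^2+|\mathbb E_\nu h(\theta)-m|^2\le C\mathcal B.$$

Let $G$ be the set of $\epsilon$-regular indices $i$ such that $|\mathbb E_\nu X_i-m_i|\le\epsilon/2$ and $|\mathbb E_\nu h_i(\theta_i)-m_i|\le1$. Then

$$d-|G|\le n_\epsilon+C\mathcal B.\tag{17}$$

For a regular index, Lemma B.2 gives $\epsilon\le\operatorname{dist}(m_i,\partial J_i)\le\sqrt\kappa/\epsilon$.

For $j\in G$, choose a smooth $\chi_j:J_j\to[0,1]$ that equals 0 within $\epsilon/8$ of $\partial J_j$ and equals 1 at distance at least $\epsilon/4$. Its first two derivatives can be bounded in terms of $\epsilon$ alone. For $j\notin G$, set $\chi_j=0$. If $j\in G$, then $\mathbb E_\nu X_j$ is at least $\epsilon/2$ from $\partial J_j$, so Lemma B.1(iii) gives

$$\mathbb E_\nu\chi_j\ge1/2\qquad(j\in G).\tag{18}$$

By (6), $\operatorname{Var}_\nu h_i(\theta_i)\le C_\kappa$. By Chebyshev's inequality there is $R=R(\kappa)$ such that, for $i\in G$, the event $\Omega_i=\{|h_i(\theta_i)-m_i|\le R\}$ has $\nu(\Omega_i)\ge15/16$. On $\Omega_i$, the mean $h_i(\theta_i)$ is within $R+\sqrt\kappa/\epsilon$ of $\partial J_i$. Lemma B.1(ii) gives $K_{ii}\ge c_1$ on $\Omega_i$, where $c_1=c_1(\kappa,\epsilon)>0$. Set $\Omega_i=\emptyset$ for $i\notin G$, and $\Pi=\operatorname{diag}(\mathbf 1_{\Omega_i})$.

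*Step 3: the expected Hessian is large.* Put

$$N=\mathbb E_\nu[\chi A^tKA\chi],\qquad E=\mathbb E_\nu[\Pi A\chi].$$

Lemma B.3, (2) and (16) give $\|N\|_2^2\le C\mathcal B$. On the other hand $K\succeq c_1\Pi^2$, so Jensen's inequality for quadratic forms gives $N\succeq c_1E^tE$. The Frobenius norm is monotone on positive semidefinite matrices. Hence $\|E\|_4^4\le C\mathcal B$.

Let $A'$ be obtained from $A$ by setting to zero the rows and columns outside $G$. Then

$$E_{ij}=A_{ij}'\,\mathbb E_\nu\chi_j-A_{ij}'\,\mathbb E_\nu[\mathbf 1_{\Omega_i^c}\chi_j].$$

By (18), the first matrix on the right has 4-norm at least $\frac12\|A'\|_4$. For the second, apply (8) on $G\times G$ in the Hilbert space $L^2(\nu)$, where $\|\mathbf 1_{\Omega_i^c}\|\le\frac14$ and $\|\chi_j\|\le1$. Its 4-norm is at most $\frac14\|A'\|_4$. Therefore $\|A'\|_4\le4\|E\|_4$, and $\|A'\|_4^4\le C\mathcal B$.

The matrix $A-A'$ has rank at most $2(d-|G|)$ and operator norm at most $2\|A\|$. By Lemma B.2 and (17),

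$$\tau\le C_\kappa\|A\|_4^4\le C_\kappa\big(\|A'\|_4^4+d-|G|\big)\le C_{\kappa,\epsilon}\,\mathcal B+C_\kappa n_\epsilon.$$

This proves (b).

### C.4 Proof of (c)

Assume $n_\epsilon=0$. Then (b) and (13) give

$$\tau\le C\mathcal B,\qquad\mathbb E_\pi|\nabla\psi+\Delta|^2\le C\mathcal B.\tag{19}$$

*The bound on $\mathcal B$.* The map $\nabla\psi$ is $\|A\|^2$-Lipschitz. Coupling $\nu$ and $\pi$ optimally and using (16), we get $\mathbb E_\nu|\nabla\psi+\Delta|^2\le C\mathcal B$. Lemma B.3 and (16) give $|\mathbb E_\nu[\chi\nabla\psi]|^2\le C\mathcal B$. Together these imply $|\mathbb E_\nu[\chi]\Delta|^2\le C\mathcal B$. By (17) and (18),

$$\sum_i\min\{\Delta_i^2,1\}\le\sum_{i\in G}\Delta_i^2+d-|G|\le C\mathcal B.$$

With (19), this is the second assertion of (c).

*The bound on $\mathcal V$.* By (a), (4) and (19), it remains to show that $\mathcal S\le C\mathcal V$. We use a change of variables that moves mass away from the nearer endpoint of each interval.

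For each $i$, choose an endpoint of $J_i$ nearest to $m_i$. Put $\sigma_i=1$ if it is the left endpoint and $\sigma_i=-1$ otherwise. Let $z_i$ be the distance from $x_i$ to this endpoint, and set

$$\phi_i(z)=\min\{z,1\}\,(1-z/\ell_i),\qquad0\le z\le\ell_i,$$

with $z/\infty=0$. Then $0\le\phi_i\le1$, $|\phi_i'|\le1$ and $\phi_i'\ge-1/\ell_i$. Also $\epsilon\le\mathbb E_\pi z_i\le\ell_i/2$. By Lemma B.1(iii), $\epsilon/2\le z_i\le3\ell_i/4$ with $\pi$-probability at least $1/2$. Hence $\mathbb E_\pi\phi_i(z_i)\ge\epsilon/16$.

Fix $0<\alpha\le1/2$ and put $v_i=\alpha\min\{|\Delta_i|,\ell_i\}$, so that $|v|^2\le\alpha^2\mathcal S$. For a sign $\omega\in\{-1,1\}$, let $G_\omega=\{i:\omega\sigma_i\Delta_i<0\}$ and

$$u_i(x)=\sigma_iv_i\,\phi_i(z_i)\,\mathbf 1_{\{i\in G_\omega\}}.$$

Each $u_i$ depends only on $x_i$ and vanishes at the finite endpoints of $J_i$. Moreover $|u_i|\le v_i$, $|\partial_iu_i|\le v_i$ and $\partial_iu_i\ge-1/2$. So $x\mapsto x+u(x)$ is a bi-Lipschitz bijection of $J$. Making this substitution in the integral that defines $\Lambda(\omega)$, and applying Jensen's inequality, we get

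$$\Lambda(\omega)\ge\mathbb E_\pi\Big[\omega\big(\psi(X+u)-\psi(X)\big)-u^tQX-\tfrac12u^tQu+\sum_i\log(1+\partial_iu_i)\Big].$$

Integration by parts gives $\mathbb E_\pi[u^tQX]=\mathbb E_\pi\sum_i\partial_iu_i$. We also have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\|\nabla^2\psi\|\le C$. Therefore

$$\Lambda(\omega)\ge\omega\,\mathbb E_\pi[\nabla\psi\cdot u]-C|v|^2.$$

Write $\nabla\psi=-\Delta+(\nabla\psi+\Delta)$. By (19), the second part contributes at most $C\mathcal B+|v|^2$ in absolute value. Hence

$$\Lambda(\omega)\ge\frac\epsilon{16}\sum_{i\in G_\omega}|\Delta_i|v_i-C|v|^2-C\mathcal B.$$

Add the inequalities for $\omega=1$ and $\omega=-1$, and use (14):

$$\mathcal V\ge\Big(\frac{\epsilon\alpha}{16}-C\alpha^2\Big)\mathcal S-C\mathcal B.$$

Choose $\alpha=\alpha(\kappa,\epsilon)$ small enough that the coefficient of $\mathcal S$ is positive. Since $\mathcal B\le\mathcal V/2$, we obtain $\mathcal S\le C\mathcal V$. $\square$

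## D Proofs of Proposition 4.2 and Corollary 4.3

**Proof of Proposition 4.2.** Constants depend on $\kappa$ and $\beta$. The box contains a cube of side $1/\beta$ inside $[-2\beta,2\beta]^d$, on which the Gaussian density is at least $e^{-Cd}$. Hence $Z\ge e^{-Cd}$. The conditioned law has relative entropy $\log(1/Z)$ with respect to $\mathcal N(0,\Sigma)$. By (7), $|\bar y|^2\le Cd$.

From now on, condition on the box. Given the other coordinates, $Y_i$ is $\mathcal N(T_i,1/P_{ii})$ truncated to $[a_i,b_i]$, where

$$T_i=-\sum_{j\ne i}P_{ij}Y_j/P_{ii}.$$

By (6), $\operatorname{Var}T_i\le C$. The conditional mean of $Y_i$ is a 1-Lipschitz function of $T_i$. At $T_i=0$ its absolute value is at most $C$, because the interval then has Gaussian mass at least $c$. It follows that

$$|\bar y_i|\le|\mathbb ET_i|+C.\tag{20}$$

Suppose that $|\mathbb ET_i|\le R$. By (20), $\bar y_i$ is within $R+C$ of an endpoint. With probability at least $1/2$ we have $|T_i|\le R+C$. On that event the conditional density of $Y_i$ is bounded by a constant $C_R$, so the conditional mean is at least $1/(2C_R)$ from each endpoint. Thus $\bar y_i$ is at least $1/(4C_R)$ from each endpoint. The $i$-th constraint is therefore $\epsilon(\kappa,\beta,R)$-regular.

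Since $\sum_i(\mathbb ET_i)^2\le C|\bar y|^2\le Cd$, at most $Cd/R^2$ indices have $|\mathbb ET_i|>R$. Taking $R$ large gives $n_\epsilon\le\zeta d$.

For the three special cases it suffices to bound $\max_i|\mathbb ET_i|$. In case (i) it is zero by symmetry. In case (ii), (20) gives $\max_i|\bar y_i|\le(1-1/\beta)\max_i|\bar y_i|+C$, so both $\max_i|\bar y_i|$ and $\max_i|\mathbb ET_i|$ are bounded. In case (iii), $|T_i|\le\kappa\beta^2$. $\square$

**Proof of Corollary 4.3.** Condition (5) holds with $\kappa=(1+\varrho_0)/(1-\varrho_0)$. The precision matrix is tridiagonal, and

$$\sum_{j\ne i}|P_{ij}|\le\frac{2\varrho_0}{1+\varrho_0^2}P_{ii}.$$

By Proposition 4.2(ii) and its proof, all constraints are regular and $c\le m_i\le C$.

We have $\|\Sigma-I\|\le2|\varrho|/(1-\varrho_0)$ and $\|\Sigma-I\|_2^2\ge2(d-1)\varrho^2$. Since $\|\Sigma-I\|_2^4/d\le\tau\le d\,\|\Sigma-I\|^4$, it follows that $\tau\asymp d\varrho^4$. Theorem 4.1(c) now gives the claim for minimax tilting.

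In chronological order, the only nonzero entries of $A$ are $A_{21}=\varrho/\sqrt{1-\varrho^2}$ and $A_{i+1,i}=\varrho$ for $i\ge2$. So $|\bar\mu_i|\le C|\varrho|$ for all $i$, and $\bar\mu_i=\varrho(m_{i+1}-\varrho m_i)$ for $2\le i<d$. For large $d$,

$$\Big|\sum_{i=2}^{d-1}\bar\mu_i\Big|\ge|\varrho|\big((1-\varrho_0)c(d-2)-C\big)\ge c'|\varrho|d.$$

By Cauchy–Schwarz, $|\bar\mu|^2\asymp d\varrho^2$.

Put $f_i(x)=|x|\min\{|x|,\ell_i\}$. Since $\ell_i\ge b$ and $\bar\mu_i$ is bounded, $f_i(\bar\mu_i)\asymp\bar\mu_i^2$. Also $f_i(x+y)\le4f_i(x)+4y^2$. For $\mu=0$, (11) then gives

$$\tau+\mathcal S=\tau+\sum_if_i(\mu_i^*)\asymp\tau+\sum_if_i(\bar\mu_i)\asymp d\varrho^2.$$

Theorem 4.1(c) gives the claim for GHK. $\square$
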